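# Hidden convexity in the optimal control of the obstacle problem and applications to Nash games

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking-type optimal control of the obstacle problem is studied in a regime that allows for non-global local minimizers and for several global ones. Let the control be unconstrained and let the bounded data satisfy a supersolution condition. Suppose that the weights $\sigma,\beta,\alpha$ of the energy-norm misfit, the $L^2$-misfit and the control cost fulfil $\sigma>0$ and $\sigma^2\ge4\alpha\beta$. We show that a change of the control variable then makes the objective submodular. Consequently, the problem in dimension $d$ is equivalent to a convex problem in dimension $d+1$. It can be solved globally up to an error $\varepsilon$ by solving $O(\varepsilon^{-(d+5)/2})$ obstacle problems. For the analogue with Stieltjes matrices, dropping either the inequality for the weights or the supersolution condition leads to NP-hardness. The approach is applied to pure $L^2$-tracking in the plane, for large $\alpha$ and superharmonic data, and to two classes of non-convex Nash games.

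## 1 Introduction

Optimal control of the obstacle problem is the model case of a mathematical program with equilibrium constraints in function space. Since [Mig76], [MP84], its theory has mainly dealt with stationarity, and algorithms such as the one in [HK09] are designed to find stationary points. Much less is known about global solutions, although these enter the very definition of a Nash equilibrium.

Convex problems arise for targets below the obstacle [Mig76] and, after a reformulation, for subharmonic obstacles [CW21]. Conditions under which a given stationary point is globally optimal can be found in [KW12], [ADH20], [CW21]. Hintermüller and Stengl [HS20] identified a general mechanism: the solution operator is convex with respect to the pointwise order, so that convex and isotone objectives lead to convex problems and games. None of these results provides a way to find a global solution when spurious local minimizers are present.

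In this work we show that the order structure yields such a method. The model problem is

$$
\begin{aligned}
&\text{minimize}\quad \frac\sigma2\|\nabla(y-y_d)\|_{L^2}^2+\frac\beta2\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\quad\text{over }u\in L^2(\Omega),\\
&\text{subject to}\quad y\in H_0^1(\Omega),\quad 0\le y\ \perp\ -\Delta y-f-u\ge0,
\end{aligned}
$$

with bounded $f$ and $y_d$. Assume $\sigma>0$ and $\sigma^2\ge4\alpha\beta$. This covers tracking in the energy norm for every $\alpha>0$, and in the full $H^1$-norm for $\alpha\le1/4$. Let $c$ be the larger root of $\alpha c^2-\sigma c+\beta=0$ and suppose that

$$g:=-\sigma\Delta y_d+\beta y_d-\alpha cf\ge0 .$$

This holds whenever $f\le0\le-\Delta y_d$. For $\beta=0$ it says that the target is a supersolution of the uncontrolled equation.

The problem is then in general non-convex (Example 7). Nevertheless, it is submodular in the variable $v=u+cy$ (Theorem 6). It therefore has an exact convex reformulation (Theorem 8), and it can be solved globally with effort polynomial in $1/\varepsilon$ (Theorem 10). For $\beta=0$ the same holds for general obstacles and concave semilinear terms, with the misfit measured by the energy. In the matrix version of the problem, neither $\sigma^2\ge4\alpha\beta$ nor the sign condition can be dropped unless P = NP (Theorem 11).

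Several ingredients are known. Sub- and supermodularity of semilinear solution operators were observed in [BKM18] and [MP26]. The convex extension of submodular functions and its subgradients go back to [Lov83]; see [Bac19] for continuous variables and [PCBC10] for a related lifting of integral functionals. The lattice arguments follow [Top78], [Top79], [Viv90], and the variable $v$ is Minty's parametrization of a monotone graph [Min62]. These tools do not apply to the problem as it stands, since a quadratic misfit is supermodular in $u$ even for a linear state equation. The new observation is that passing to $v$ reverses this sign.

Section 2 fixes the setting. Section 3 contains the order properties of the solution operator and the change of variable. The convex reformulation, the algorithm and the hardness result are given in Section 4. Section 5 treats planar $L^2$-tracking and Nash games.

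## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain and let $\omega\subset\Omega$ be measurable with $|\omega|>0$. We set $V:=H_0^1(\Omega)$ and $U:=L^2(\omega)$, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $U$. Elements of $U$ are extended by zero, and elements of $V$ are restricted to $\omega$ where necessary. The embedding $U\to V^*$ is compact.

Functions are ordered pointwise, and $\wedge,\vee$ denote minimum and maximum. With $K:=\{y\in V:y\ge0\}$, we write $w\ge0$ for $w\in V^*$ if $w$ is non-negative on $K$. An operator with values in $V$ is *$K$-convex* if it satisfies the convexity inequality pointwise.

Let $A=-\operatorname{div}(a\nabla\,\cdot)$ with a symmetric, bounded, uniformly elliptic matrix field $a$, and let $\|y\|_V^2:=\langle Ay,y\rangle$. Let $\Phi:\mathbb R\to\mathbb R$ be Lipschitz, non-decreasing and concave with $\Phi(0)=0$. The obstacle $\psi:\Omega\to[-\infty,\infty)$ is measurable and bounded from above, and $Y_\psi:=\{y\in V:y\ge\psi\}$ is assumed to be non-empty. For $c\ge0$ and $w\in V^*$ define

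$$
\mathcal E(y):=\frac12\|y\|_V^2+\int_\Omega\int_0^{y(x)}\Phi(r)\,dr\,dx,\qquad
E_c(w):=\max_{y\in Y_\psi}\Big(\langle w,y\rangle-\mathcal E(y)-\frac c2\|y\|^2\Big).
$$

With $A_c:=A+c1_\omega$, the maximizer $y=S_c(w)$ is the solution of

$$
y\in Y_\psi,\qquad\langle A_cy+\Phi(y)-w,\,y'-y\rangle\ge0\quad\text{for all }y'\in Y_\psi. \tag{1}
$$

We use the following standard facts (cf. [KS80]).

- The operator $S_c:V^*\to V$ is non-expansive, and it is the derivative of the convex functional $E_c$.
- $S_c(w)$ is the least *supersolution*, i.e., the least $z\in Y_\psi$ with $A_cz+\Phi(z)\ge w$.
- The functions $S_c(0)$ and $A^{-1}1$ are bounded.

Given $f\in L^\infty(\Omega)$, $y_d\in V\cap L^\infty(\Omega)$, $\alpha>0$ and $\sigma,\beta\ge0$, we study

$$
\text{minimize}\quad J(u):=\sigma\mathcal D(y)+\frac\beta2\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }u\in U,\qquad y=S_0(f+u). \tag{P}
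$$

Here $\mathcal D(y):=\mathcal E(y)-\mathcal E(y_d)-\langle\mathcal E'(y_d),y-y_d\rangle$, which equals $\frac12\|y-y_d\|_V^2$ if $\Phi=0$. Solutions are always meant to be global. They exist by the direct method.

**Definition 1.** A functional $F:U\to\mathbb R$ is *submodular* if
$$F(v\wedge v')+F(v\vee v')\le F(v)+F(v')\quad\text{for all }v,v'.$$
A mapping $H$ between ordered vector spaces is *ultramodular* (cf. [MM05]) if
$$H(v+h+k)+H(v)\ge H(v+h)+H(v+k)\quad\text{for all $v$ and all }h,k\ge0.$$

If $H:U\to\mathbb R$ is ultramodular, then $\frac\alpha2\|\cdot\|^2-H$ is submodular. Indeed, apply the definition at $v\wedge v'$ with $h=(v-v')^+$ and $k=(v'-v)^+$, and note that the squared norm satisfies the submodularity inequality with equality.

## 3 Ultramodular Solution Operators

We first collect the order properties of $S_c$. Part (i) is the convexity property of [HS20]. For semilinear equations, part (iii) corresponds to [BKM18], [MP26].

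**Lemma 2.** *For every $c\ge0$ the following holds.*

*(i) $S_c$ is $K$-convex.*

*(ii) $0\le S_c(w+h)-S_c(w)\le A^{-1}h$ for all $w,h\in V^*$ with $h\ge0$.*

*(iii) $S_c$ and $E_c$ are ultramodular.*

*Proof.* ad (i): As $\Phi$ is concave, a convex combination of two solutions is a supersolution for the corresponding combination of the loads.

ad (ii): $S_c(w+h)$ is a supersolution for $w$, and $S_c(w)+A^{-1}h$ is one for $w+h$.

ad (iii): Let $y_0,y_1,y_2,y_3$ be the solutions for $w$, $w+h$, $w+k$, $w+h+k$, and put $z:=y_1+y_2-y_0-y_3$. By (ii), $y_i-z^+\ge y_0$ for $i=1,2$. We may thus test (1) with $y_i-z^+$ for $i=1,2$ and with $y_i+z^+$ for $i=0,3$. Upon adding, the loads cancel and we get
$$\langle A_cz,z^+\rangle+\int_\Omega\big(\Phi(y_1)+\Phi(y_2)-\Phi(y_0)-\Phi(y_3)\big)z^+\,dx\le0.$$
On $\{z>0\}$, concavity and monotonicity give
$$\Phi(y_1)+\Phi(y_2)\ge\Phi(y_0)+\Phi(y_1+y_2-y_0)\ge\Phi(y_0)+\Phi(y_3).$$
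Hence $z^+=0$. Finally, $E_c(w+h)-E_c(w)=\int_0^1\langle h,S_c(w+th)\rangle\,dt$ is isotone in $w$ for $h\ge0$. □

By (ii), $S_c$ maps bounded subsets of $L^\infty(\Omega)$ to bounded subsets of $L^\infty(\Omega)$. The next lemma bounds the adjoint state.

**Lemma 3.** *Let $\kappa\ge0$ and $0\le g\in V^*$. Let $Q:V^*\to\mathbb R$ be Lipschitz with*
$$0\le Q(w+h)-Q(w)\le\langle h,A^{-1}g\rangle\quad\text{for all $w$ and all }h\ge0. \tag{2}$$
*Suppose that $H(v):=\kappa E_c(f+v)+Q(f+v)$ is convex on $U$. Then every $q\in\partial H(v)$ has the form $q=\kappa S_c(f+v)+p$ on $\omega$, where $p\in V$ satisfies $\|p\|_V\le\operatorname{Lip}Q$ and $0\le p\le A^{-1}g$ on $\omega$.*

*Proof.* Since $E_c'=S_c$, the function $p:=q-\kappa S_c(f+v)\in U$ satisfies
$$(p,h)\le\liminf_{t\searrow0}t^{-1}\big(Q(f+v+th)-Q(f+v)\big)\quad\text{for all }h\in U.$$
The right-hand side is at most $\operatorname{Lip}Q\,\|h\|_{V^*}$, so the Hahn–Banach theorem extends $p$ to an element of $V$ with the asserted norm. The pointwise bounds follow from (2) by inserting $\pm h$ with $h\ge0$. □

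Now let $F=\frac\alpha2\|\cdot\|^2-H$ with $H$ convex and continuous, and let $\bar v$ minimize $F$. For $q\in\partial H(\bar v)$ one has
$$F(v)\le F(\bar v)+(\alpha\bar v-q,v-\bar v)+\frac\alpha2\|v-\bar v\|^2.$$
Minimality forces $q=\alpha\bar v$, so that

$$\alpha\bar v\in\partial H(\bar v)\qquad\text{and}\qquad F(v)\le F(\bar v)+\frac\alpha2\|v-\bar v\|^2\quad\text{for all }v\in U. \tag{3}$$

**Definition 4.** A functional $F=\frac\alpha2\|\cdot\|^2-H$ is of *lattice type* if $H:U\to\mathbb R$ is continuous, convex and ultramodular, and if there are $M,L>0$ with the following properties.

(a) $F$ has minimizers, and all of them lie in $U_M:=\{v\in U:|v|\le M\}$.

(b) For $v\in U_M$, every $q\in\partial H(v)$ satisfies $|q|\le L$ and is the restriction of an element of $V$ of norm at most $L$.

**Lemma 5.** *If $F$ is of lattice type, then with $\Lambda:=\alpha M+L$ it holds that*
$$|F(v)-F(v')|\le\Lambda\|v-v'\|_{L^1(\omega)}\quad\text{for }v,v'\in U_M. \tag{4}$$
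*The set of minimizers is compact, is closed under $\wedge$ and $\vee$, and has a least and a greatest element.*

*Proof.* Estimate (4) follows from (b). Compactness follows from (3), (b) and Rellich's theorem, and the lattice property from submodularity. The minimizers with the smallest and the largest integral are then the least and the greatest one. □

### 3.1 A Change of the Control Variable

We consider (P) in the following two situations:

**(A)** $\Phi=0$, $\psi=0$, $\sigma>0$ and $\sigma^2\ge4\alpha\beta$;

**(B)** $\sigma>0$ and $\beta=0$, with $\Phi$ and $\psi$ as in Section 2.

In (A), an obstacle $\psi\in V$ with $A\psi\in L^\infty(\Omega)$ can be accommodated by translation. In both cases we set

$$\kappa:=\sqrt{\sigma^2-4\alpha\beta},\qquad c:=\frac{\sigma+\kappa}{2\alpha},\qquad g:=\sigma\mathcal E'(y_d)+\beta1_\omega y_d-\alpha cf. \tag{5}$$

Note that $\kappa\le\alpha c$ and that $A^{-1}g$ is bounded. The following theorem is the central result of this work.

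**Theorem 6.** *Assume (A) or (B). The mapping $u\mapsto v=u+cS_0(f+u)$ is a bi-Lipschitz bijection of $U$, with inverse $u=v-cS_c(f+v)$. Up to an additive constant, $J(u)$ equals*
$$F(v):=\frac\alpha2\|v\|^2-\kappa E_c(f+v)-\langle g,S_c(f+v)\rangle. \tag{6}$$
*If $g\ge0$, then $F$ is of lattice type, and in particular submodular. If $g\le0$, then $F$ is convex.*

*Proof.* *Step 1: The identity.* By (1), $y=S_0(f+u)$ holds if and only if $y=S_c(f+u+c1_\omega y)$. This proves the first assertion, for any $c\ge0$, and shows that $y=S_c(f+v)$. Abbreviate $E:=E_c(f+v)$.

Let $\Phi=0$ and $\psi=0$. Complementarity gives $\langle f+v,y\rangle=\langle A_cy,y\rangle=2E$, and hence
$$\frac\alpha2\|u\|^2=\frac\alpha2\|v\|^2-\alpha c\big(2E-\langle f,y\rangle\big)+\frac{\alpha c^2}2\|y\|^2,\qquad \frac\sigma2\|y\|_V^2=\sigma E-\frac{\sigma c}2\|y\|^2.$$
For arbitrary $\sigma,\beta,c\ge0$, with $g$ defined by the last formula in (5), we obtain

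$$J(u)=\text{const}+\frac\alpha2\|v\|^2-(2\alpha c-\sigma)E-\langle g,y\rangle+\frac{\alpha c^2-\sigma c+\beta}2\|y\|^2. \tag{7}$$

In case (A), our choice of $c$ removes the last term and gives $2\alpha c-\sigma=\kappa$.

In case (B) we have $\alpha c=\kappa=\sigma$, and expanding $\|v-cy\|^2$ yields
$$J(u)=\text{const}+\frac\alpha2\|v\|^2+\sigma\Big(\mathcal E(y)+\frac c2\|y\|^2-\langle f+v,y\rangle\Big)-\langle g,y\rangle.$$
The bracket equals $-E$. This proves (6).

*Step 2: The case $g\ge0$.* Put $Q:=\langle g,S_c(\cdot)\rangle$. By Lemma 2, $H=(\kappa E_c+Q)(f+\cdot)$ is convex and ultramodular, and (2) holds. Lemma 3 then gives property (b) for every $M$, with a suitable $L$.

To prove (a), let $\bar u$ solve (P), with state $\bar y$ and transformed control $\bar v$. By (3) and Lemma 3, on $\omega$ we have
$$\alpha\bar v=\kappa\bar y+p,\qquad\alpha\bar u=p-(\alpha c-\kappa)\bar y,\qquad0\le p\le A^{-1}g.$$
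In case (A), $\bar y\ge0$. In case (B), $\alpha\bar u=p\ge0$ and thus $\bar y\ge S_0(f)$. In both cases $\alpha\bar u\le A^{-1}g$, so that $\bar y\le S_0(f+\alpha^{-1}A^{-1}g)$. Hence $\bar y$ and $\bar v$ are bounded in terms of the data.

*Step 3: The case $g\le0$.* The last term in (6) is now convex by Lemma 2(i). For two controls $v,v'$ with states $y,y'$, inequality (1) gives $c\|y-y'\|^2\le(v-v',y-y')$. Therefore $(v-v',y-y')\le c^{-1}\|v-v'\|^2$. As $\kappa\le\alpha c$, the gradient $\alpha v-\kappa y$ of the first two terms is monotone. □

The case $g\ge0$ is not convex in any continuous reparametrization, even for the simplest data.

**Example 7 (Lifting a heavy membrane).** Let $A=-\Delta$, $\omega=\Omega$, $\Phi=0$, $\psi=0$ and $\sigma+\beta>0$. Take $f=-1$ and $y_d=tA^{-1}1$ with $t\ge0$. In case (A) these data satisfy $g\ge0$.

For $u\in U$ let $D:=\{y>0\}$. Testing (1) with $y\pm\min(y,\delta)$ and letting $\delta\searrow0$ gives $|D|\le\int_Du\,dx$, hence $|D|\le\|u\|^2$. Since $\|\nabla y\|^2\le\|u\|\|y\|$, the Faber–Krahn inequality gives $\|y\|\le C|D|^{2/d}\|u\|$. Thus $\int_\Omega y\,dx\le C\|u\|^{2+4/d}$ and
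$$J(u)-J(0)\ge\frac\alpha2\|u\|^2-Ct\|u\|^{2+4/d}.$$
So $u=0$ is a strict local minimizer for every $t$. Comparison with $u=2$ shows that it is not a global one for large $t$.

Let $t_*$ be the largest $t$ for which $u=0$ solves (P). As $t\searrow t_*$, solutions $u_t$ remain bounded, and by the last estimate they stay away from zero. A subsequence converges weakly to a solution for $t_*$. The convergence is strong because the states and the optimal values converge. Hence (P) has at least two solutions for $t=t_*$.

## 4 Convex Reformulation

Let $F$ be of lattice type and put $Z:=\omega\times(-M,M)$. Consider the closed, bounded, convex set
$$\mathcal R:=\{\rho\in L^2(Z):0\le\rho\le1,\ \rho(x,\cdot)\text{ is non-increasing for a.e. }x\}.$$
It contains the characteristic function $\chi_v$ of the subgraph $\{t<v(x)\}$ of every $v\in U_M$. For $\rho\in\mathcal R$ and $\tau\in(0,1)$ define
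$$v_{\rho,\tau}(x):=-M+|\{t\in(-M,M):\rho(x,t)>\tau\}|,\qquad\mathcal F(\rho):=\int_0^1F(v_{\rho,\tau})\,d\tau.$$
The mapping $\tau\mapsto v_{\rho,\tau}\in U$ is monotone and right-continuous, so $\mathcal F$ is well defined.

**Theorem 8.** *Let $F$ be of lattice type. Then $\mathcal F$ is convex and Lipschitz continuous on $\mathcal R$, and $\min_{\mathcal R}\mathcal F=\min_UF$. An element $\rho$ minimizes $\mathcal F$ if and only if $v_{\rho,\tau}$ minimizes $F$ for every $\tau\in(0,1)$.*

*In particular, under (A) or (B) with $g\ge0$, the solutions of (P) are exactly the controls*
$$u=v_{\rho,\tau}-cS_c(f+v_{\rho,\tau}),\qquad\rho\in\operatorname{argmin}_{\mathcal R}\mathcal F,\quad\tau\in(0,1).$$

*Proof.* For fixed $x$, the superlevel sets of $\rho(x,\cdot)$ are intervals starting at $-M$. Fubini's theorem therefore gives
$$\int_0^1\|v_{\rho,\tau}-v_{\rho',\tau}\|_{L^1(\omega)}\,d\tau=\|\rho-\rho'\|_{L^1(Z)},$$
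and Lipschitz continuity follows from (4).

Let $v_1,\dots,v_n\in U_M$. Replacing a pair $(v_i,v_{i+1})$ by $(v_i\vee v_{i+1},v_i\wedge v_{i+1})$ preserves $\sum_i\chi_{v_i}$ and does not increase $\sum_iF(v_i)$. After $n$ sweeps over $i=1,\dots,n-1$ the family is ordered. Its members are then the functions $v_{\rho,\tau}$ for $\rho=\frac1n\sum_i\chi_{v_i}$, each taken on a $\tau$-interval of length $1/n$. Hence

$$\mathcal F\Big(\frac1n\sum_{i=1}^n\chi_{v_i}\Big)\le\frac1n\sum_{i=1}^nF(v_i),\quad\text{with equality for ordered families.} \tag{8}$$

If $\rho,\rho'\in\mathcal R$ take values in $\frac1n\mathbb Z$, each is the average of $n$ ordered subgraphs. Applying (8) to all $2n$ of them gives
$$\mathcal F\big(\tfrac12(\rho+\rho')\big)\le\tfrac12\big(\mathcal F(\rho)+\mathcal F(\rho')\big).$$
By density and continuity, $\mathcal F$ is convex.

Finally, $\mathcal F(\chi_v)=F(v)$, and $\mathcal F(\rho)\ge\min F$ with equality if and only if almost every $v_{\rho,\tau}$ is a minimizer. Right-continuity extends this to all $\tau$. The last assertion follows from Theorem 6. □

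Although the solution set of (P) need not be connected, it has an order structure.

**Corollary 9.** *Assume (A) or (B) with $g\ge0$.*

*(i) There are a least and a greatest optimal state.*

*(ii) If the target is changed so that $g$ increases, then the least and the greatest minimizer of $F$, and their states, do not decrease.*

*(iii) If the target is varied so that $g$ is replaced by $g+t$, then (P) is uniquely solvable for all but countably many $t\ge0$.*

*Proof.* ad (i): Combine Lemma 5 with the isotonicity of $S_c$.

ad (ii): Let $v,v'$ minimize the functionals $F,F'$ belonging to $g\le g'$. Since $F'$ is submodular and $F-F'$ is isotone,
$$F(v\wedge v')+F'(v\vee v')\le F(v)+F'(v').$$
So $v\wedge v'$ minimizes $F$ and $v\vee v'$ minimizes $F'$, which implies the claim.

ad (iii): The function $t\mapsto\min_v\big(F(v)-t\int_\Omega S_c(f+v)\,dx\big)$ is concave, and thus differentiable outside a countable set. At a point of differentiability all optimal states have the same integral, so they coincide by (i). The controls $u$ producing a given state form a convex set, on which $\|u\|^2$ has at most one minimizer. □

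### 4.1 Computation of Global Solutions

For $\delta\in(0,1)$, intersect $\omega$ with a grid of cubes of side $\delta$, and divide $(-M,M)$ into $\lceil2M/\delta\rceil$ equal intervals. This splits $Z$ into $m\le C\delta^{-(d+1)}$ cells of positive measure. Let $\mathcal R_\delta$ be the set of $\rho\in\mathcal R$ that are constant on each cell, and let $U_\delta:=\{v\in U_M:\chi_v\in\mathcal R_\delta\}$.

Starting from any $\rho^1\in\mathcal R_\delta$, perform the following steps for $j=1,\dots,n$.

1. Number the cells $Z_1,\dots,Z_m$ by decreasing value of $\rho^j$, with lower cells first in case of a tie. Then $Z_1\cup\dots\cup Z_i$ is the subgraph of some $v^i\in U_\delta$, with $v^0=-M$. Evaluate $F(v^0),\dots,F(v^m)$.
2. Set $\zeta^j:=(F(v^i)-F(v^{i-1}))/|Z_i|$ on $Z_i$.
3. Let $\rho^{j+1}$ be the $L^2(Z)$-projection of $\rho^j-\zeta^j/(\Lambda\sqrt n)$ onto $\mathcal R_\delta$.

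The projection is a one-dimensional isotonic regression above each cube. The output $\hat v$ is the best control evaluated.

**Theorem 10.** *Let $F$ be of lattice type. Then*
$$F(\hat v)-\min_UF\le C\delta^2+\frac{\Lambda|Z|}{\sqrt n},$$
*where $C$ depends only on $\alpha,M,L,\Omega$ and the ellipticity of $A$. If $F$ is evaluated with an error of at most $e$, and $\zeta^j$ is truncated to $[-\Lambda,\Lambda]$, then the bound increases by at most $(2m+2)e$.*

*In particular, under (A) or (B) with $g\ge0$, a control with $J(u)\le\min J+\varepsilon$ is obtained by solving $O(\varepsilon^{-(d+5)/2})$ problems of the form (1).*

*Proof.* By (3) and Definition 4, a minimizer $\bar v$ is the restriction of an element of $V$ of norm at most $L/\alpha$. Truncate this element to $[-M,M]$, extend it by zero, average it over the cubes and round to the grid levels. By Poincaré's inequality, the resulting $v_\delta\in U_\delta$ satisfies $\|v_\delta-\bar v\|\le C\delta$. Then (3) gives $F(v_\delta)\le\min F+C\delta^2$.

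Fix $j$ and consider the simplex of cellwise constant functions whose values satisfy $1\ge\rho_1\ge\dots\ge\rho_m\ge0$ in the numbering of step 1. It lies in $\mathcal R_\delta$, contains $\rho^j$ and has non-empty interior in $\mathbb R^m$. On this simplex, summation by parts gives
$$\mathcal F(\rho)=F(-M)+\int_Z\zeta^j\rho.$$
By convexity, the right-hand side is a minorant of $\mathcal F$ on all of $\mathcal R_\delta$. Moreover, $|\zeta^j|\le\Lambda$ by (4).

With $s:=1/(\Lambda\sqrt n)$, the non-expansiveness of the projection yields, for $\rho\in\mathcal R_\delta$,
$$2s\int_Z\zeta^j(\rho^j-\rho)\le\|\rho^j-\rho\|_{L^2(Z)}^2-\|\rho^{j+1}-\rho\|_{L^2(Z)}^2+s^2\Lambda^2|Z|.$$
Each $\mathcal F(\rho^j)$ is a convex combination of computed values of $F$. Summing over $j$ with $\rho=\chi_{v_\delta}$, we thus arrive at
$$F(\hat v)-F(v_\delta)\le\frac1n\sum_{j=1}^n\int_Z\zeta^j(\rho^j-\chi_{v_\delta})\le\frac{\Lambda|Z|}{\sqrt n}.$$

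Inexact evaluations change $\zeta^j$ by at most $2me$ in $L^1(Z)$, and they cause an error of at most $2e$ in the selection of $\hat v$. For the last assertion take $\delta\sim\varepsilon^{1/2}$ and $n\sim\varepsilon^{-2}$, and note that evaluating (6) requires one solution of (1). □

### 4.2 Sharpness of the Assumptions

To examine the two hypotheses, we pass to the matrix version of (P), in which instances have a finite description. Fix rational weights $\alpha>0$ and $\sigma,\beta\ge0$ with $\sigma+\beta>0$.

An *instance* consists of a rational symmetric matrix $A$ with non-positive off-diagonal entries and spectrum in $[\frac12,2]$, together with rational vectors $f,y_d$ with entries in $[-1,1]$. The problem is

$$\text{minimize}\quad\frac\sigma2(y-y_d)^\top A(y-y_d)+\frac\beta2|y-y_d|^2+\frac\alpha2|u|^2\quad\text{subject to}\quad0\le y\perp Ay-f-u\ge0. \tag{9}$$

A class of instances is called *tractable* if the optimal value can be computed up to an error $1/N$ in time polynomial in $N$ and the length of the instance.

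**Theorem 11.**

*(i) If $\sigma^2\ge4\alpha\beta$, then the instances with $g\ge0$ form a tractable class. This class contains all instances with $f\le0\le Ay_d$.*

*(ii) If $\sigma^2<4\alpha\beta$, then the class of instances with $f\le0\le Ay_d$ is not tractable, unless* P = NP.

*(iii) For any choice of the weights, the class of all instances is not tractable, unless* P = NP.

*Proof.* ad (i): We have $A^{-1}\ge0$ and $(z^+)^\top Az\ge(z^+)^\top Az^+$. Hence $f\le0\le Ay_d$ implies $g\ge0$, and the arguments of Section 3 and Theorem 8 apply with the counting measure. The constants $M$ and $L$ are polynomially bounded in the dimension.

In Theorem 10 no spatial averaging is needed. By (3), rounding to levels of distance $\delta$ costs at most $\alpha\delta^2/2$ per component. The method therefore needs polynomially many isotonic regressions and approximate evaluations of $F$. Each evaluation is a convex quadratic program, and an inverse polynomial accuracy suffices.

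ad (ii): We reduce from computing the independence number $\operatorname{ind}(G)$ of a graph $G$ with $n$ vertices and maximal degree at most three, which is NP-hard [GJS76]. All constants below depend only on the weights.

*Step 1: The instance.* Let
$$P(t):=\alpha t^2+\sigma t+\beta,\qquad\gamma:=P(1),\qquad\eta:=\sqrt{\alpha/\gamma},\qquad\ell_*:=\alpha+\gamma\eta,$$
and expand
$$\frac{(\gamma\eta+\alpha t)^2}{P(1-t)}=\sum_{k\ge0}b_kt^k.$$
Since $\sigma^2<4\alpha\beta$, this function has two simple non-real poles $t_0,\bar t_0$. Thus $b_k=\operatorname{Re}(z_0t_0^{-k})$ for $k\ge1$, with some $z_0\ne0$. The sequence $|t_0|^kb_k$ has bounded partial sums and does not tend to zero. We can therefore fix $k\ge2$ with $b:=-b_k>0$.

Replace each edge of $G$ by a path with $k$ edges, and call the added nodes *inner nodes*. Let $W$ be the adjacency matrix of the new graph and put $A:=\mathrm{Id}-\theta W$. Here $\theta=1/(C_0n)$ with a sufficiently large integer $C_0$.

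We prescribe the target through $\ell:=(\sigma A+\beta\,\mathrm{Id})y_d$. At inner nodes take $f_i=0$ and $\ell_i=1$. At vertices of $G$ take $f_i=-1$ and a rational value $\ell_i=\ell_*+O(\theta)$, to be chosen in Step 4. Componentwise, $y_d=\ell/(\sigma+\beta)+O(\theta)$, so that $f\le0\le Ay_d$. As (9) is positively homogeneous, a fixed scaling brings the data into $[-1,1]$.

*Step 2: Reduction to binary variables.* Up to a known constant, (9) is the minimization of
$$\mathcal J(y,\xi):=\frac\sigma2y^\top Ay+\frac\beta2|y|^2-\ell^\top y+\frac\alpha2|Ay-f-\xi|^2\quad\text{over }0\le y\perp\xi\ge0.$$
For $\theta=0$ and $\ell_i=\ell_*$ the problem decouples. At an inner node the unique minimizer is $(y_i,\xi_i)=(1/\gamma,0)$. At a vertex the cost is $\frac\gamma2(y_i-\eta)^2$ if $\xi_i=0$, and $\frac\alpha2(\xi_i-1)^2$ if $y_i=0$. So there are two minimizers, $(\eta,0)$ and $(0,1)$.

The quadratic part of $\mathcal J$ is uniformly positive definite. Hence minimizers satisfy $|y|^2+|\xi|^2\le Cn$, and on this set $\mathcal J$ differs from the decoupled functional by $O(n\theta)$. For large $C_0$, every component of a minimizer is therefore close to one of the points above. In particular, strict complementarity holds.

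For $s\in\{0,1\}^n$, let $I$ consist of the inner nodes and the vertices with $s_i=1$. Let $\mathcal V(s)$ be the minimum of $\mathcal J$ on the subspace where $y=0$ outside $I$ and $\xi=0$ on $I$. The minimizer on this subspace lies within $O(\sqrt n\,\theta)$ of the decoupled one, and is thus feasible. Together with strict complementarity, this shows that the optimal value is $\min_s\mathcal V(s)$.

*Step 3: Expansion in walks.* Denoting restrictions to $I$ by a subscript, we compute
$$\mathcal V(s)=\frac\alpha2|f_I|^2-\frac12(\ell_I+\alpha A_If_I)^\top P(A_I)^{-1}(\ell_I+\alpha A_If_I)=\frac\alpha2\sum_is_i-\frac12\sum_{i,j\in I}\big(R_{ij}(\theta W_I)\big)_{ij},$$
where
$$R_{ij}(t):=\frac{(\ell_i+\alpha(1-t)f_i)(\ell_j+\alpha(1-t)f_j)}{P(1-t)}.$$
Expand $R_{ij}$ in a power series, and recall that $(W_I^r)_{ij}$ counts the walks of length $r$ from $i$ to $j$ within $I$.

Since all degrees are at most three, the walks of length greater than $k$ contribute $O(n\theta^{k+1})$. A walk of length at most $k$ meets two different vertices only if it is the path replacing an edge of $G$. Such a path is counted in both directions, each time with coefficient $b_k+O(\theta)$. Sorting the remaining walks by the vertex they meet, if any, gives

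$$\mathcal V(s)=\mathcal V_0+\sum_ih_i(\ell_i,\theta)s_i+b\theta^k\sum_{\{i,j\}\in E(G)}s_is_j+O(n\theta^{k+1}). \tag{10}$$

Here $\mathcal V_0$ is computable in polynomial time, and the polynomial $h_i$ depends only on the degree of $i$. Moreover,
$$h_i(\ell_i,0)=\frac\alpha2-\frac{(\ell_i-\alpha)^2}{2\gamma}$$
has a simple zero at $\ell_*$.

*Step 4: Conclusion.* By bisection we find rational numbers $\ell_i=\ell_*+O(\theta)$ with $h_i(\ell_i,\theta)=-\frac b2\theta^k+O(\theta^{k+1})$. The minimum of $\sum_{E(G)}s_is_j-\frac12\sum_is_i$ is $-\frac12\operatorname{ind}(G)$, because dropping a selected vertex with a selected neighbour lowers this expression. Hence
$$\min_s\mathcal V(s)=\mathcal V_0-\frac b2\theta^k\big(\operatorname{ind}(G)+O(n\theta)\big).$$
For large $C_0$, knowing this value up to $b\theta^k/10$ determines $\operatorname{ind}(G)$. This accuracy corresponds to $N=O(n^k)$.

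ad (iii): Use the same construction with $k=2$, but with $f_i=1$ and $\ell_i=-\alpha-1$ at the inner nodes. The decoupled minimizer at such a node is $(0,0)$, where the partial derivatives with respect to $y_i$ and $\xi_i$ are $1$ and $\alpha$. By the estimate in Step 2, these derivatives remain positive at a minimizer of the coupled problem. Hence $y_i=\xi_i=0$ at all inner nodes, and we impose this in the definition of $\mathcal V(s)$.

A vertex with $s_i=1$ now contributes $\frac\gamma2y_i^2-(\ell_i-\alpha)y_i+\frac\alpha2$, and an edge $\{i,j\}$ contributes $\frac\alpha2(1+\theta y_i+\theta y_j)^2$. The only coupling terms are $\alpha\theta^2y_iy_j$, and $y_i=\eta s_i+O(\theta)$. So (10) holds with $b=\alpha\eta^2$ and rational functions $h_i$ that have the same values at $\theta=0$ as before. Step 4 applies unchanged. □

## 5 Applications

### 5.1 Application to $L^2$-Tracking in the Plane

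The problem of [MP84] has $\sigma=0$, so the last term in (7) cannot be removed. In the plane and for large $\alpha$ it can be absorbed instead. We use the following form of the Cranston–McConnell inequality [CM83], whose constant does not depend on the potential. A proof along the lines of [Chu84] is given in the appendix.

**Lemma 12.** *Let $d=2$, $0\le m\in L^\infty(\Omega)$ and $T:=(-\Delta+m)^{-1}:V^*\to V$. If $h\in H^1(\Omega)$ satisfies $h\ge0$ and $-\Delta h+mh\ge0$, then $Th\le2|\Omega|\,h$.*

Taking $h=1$ and using the Schur test, one also gets $\|T\|_{L^2\to L^2}\le2|\Omega|$.

**Theorem 13.** *Consider (P) with $d=2$, $A=-\Delta$, $\omega=\Omega$, $\Phi=0$, $\psi=0$, $\sigma=0$ and $\beta=1$. Assume that $\alpha\ge36|\Omega|^2$, that $f\le0$, and that $g:=y_d-\sqrt\alpha f$ is a non-negative superharmonic function in $H^1(\Omega)$.*

*With $c:=\alpha^{-1/2}$, let $F(v)$ be the right-hand side of (7) without the constant. Then there is a functional $\tilde F$ of lattice type that has the same minimizers as $F$ and satisfies*
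$$F(v\wedge cg)\le\tilde F(v)\le F(v)\quad\text{for all }v\in U.$$
*Consequently, Theorems 8 and 10, applied to $\tilde F$, provide an exact convex reformulation of (P) and an $\varepsilon$-optimal control after solving $O(\varepsilon^{-7/2})$ obstacle problems.*

*Proof.* Define
$$j(x,r):=\int_0^r(g(x)-2t^+)^+dt,\qquad Q(w):=\int_\Omega j(x,S_c(w))\,dx,$$
and put $H:=(2\sqrt\alpha E_c+Q)(f+\cdot)$ and $\tilde F:=\frac\alpha2\|\cdot\|^2-H$. For $r\ge0$ one has $j(x,r)\ge g(x)r-r^2$, with equality if $2r\le g(x)$. Hence $\tilde F\le F$, with equality whenever $2S_c(f+v)\le g$. Since $0\le\partial_rj\le g$, the functional $Q$ is Lipschitz and satisfies (2).

*Step 1: $H$ is convex and ultramodular.* Replace the obstacle by the penalty $\Phi_n=n\varphi$, where $\varphi$ is smooth, concave and non-decreasing, vanishes exactly on $[0,\infty)$ and is affine on $(-\infty,-1]$. Replace $j$ by a mollification $j_n$ in $r$, so that $j_n'\ge0$ and $j_n''\ge-2$. The resulting functionals $H_n$ are twice differentiable and converge pointwise to $H$.

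Let $y$ be the penalized state, $T:=(-\Delta+c+\Phi_n'(y))^{-1}$ and $p:=Tj_n'(\cdot,y)\ge0$. If $h,k\ge0$, or if $h=k$, then
$$H_n''(v)(h,k)=2\sqrt\alpha\,(h,Tk)+\int_\Omega\big(j_n''(x,y)-p\,\Phi_n''(y)\big)\,Th\,Tk\,dx\ge2\sqrt\alpha\,(h,Tk)-2(h,T^2k).$$
In the first case this is non-negative by Lemma 12, applied to $Tk$. In the second case it is non-negative by the norm bound for $T$. So $H_n$ is ultramodular and convex, and both properties pass to the limit.

*Step 2: Truncation.* Lemma 12 gives $A^{-1}g\le\frac13\sqrt\alpha\,g$ and $\|A^{-1}\|_{L^2\to L^2}\le\frac13\sqrt\alpha$. For $v\le cg$, Lemma 2(ii) yields $S_c(f+v)\le cA^{-1}g\le g/3$, and so $\tilde F(v)=F(v)$. For $h\ge0$, the same lemma and (2) give
$$\tilde F(cg+h)-\tilde F(cg)\ge\sqrt\alpha\,(g,h)+\frac\alpha2\|h\|^2-2\sqrt\alpha\Big(\frac13(g,h)+\frac12(h,A^{-1}h)\Big)-(A^{-1}g,h)\ge\frac\alpha6\|h\|^2.$$
Submodularity now implies
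$$F(v\wedge cg)=\tilde F(v\wedge cg)\le\tilde F(v)-\frac\alpha6\|(v-cg)^+\|^2.$$
Thus $F$ and $\tilde F$ have the same minimizers, and these are at most $cg$. They are non-negative by (3) and Lemma 3. This proves property (a) of Definition 4, and Lemma 3 also yields (b). □

The data of Example 7 satisfy the assumptions on $f$ and $g$. So Theorem 13 also covers problems with several solutions.

### 5.2 Application to Non-Convex Nash Games

We first consider $N$ players acting on a common state, as in [HS20]. There, the state costs are convex and isotone. We treat the opposite case, in which every player prefers a large state. Player $\nu$ solves

$$\text{minimize}\quad\int_\Omega j_\nu(x,y)\,dx+\frac{\alpha_\nu}2\|u_\nu\|^2_{L^2(\omega_\nu)}\quad\text{over }a_\nu\le u_\nu\le b_\nu,\qquad y=S_0\Big(f+\sum_{\mu=1}^Nu_\mu\Big). \tag{11}$$

Here $\alpha_\nu>0$, the set $\omega_\nu\subset\Omega$ is measurable, and $a_\nu\le b_\nu$ belong to $L^2(\omega_\nu)$. The Carathéodory function $j_\nu(x,r)$ is concave and non-increasing in $r$, with $|j_\nu(x,r)|\le C(1+r^2)$. A *Nash equilibrium* is a tuple of controls each of which solves its player's problem globally, given the others.

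**Theorem 14.** *The game (11) has a least and a greatest Nash equilibrium.*

*Proof.* The function $-j_\nu(x,\cdot)$ is convex and non-decreasing. By Lemma 2(ii) and (iii), the functional $H_\nu(w):=-\int_\Omega j_\nu(x,S_0(f+w))\,dx$ is therefore ultramodular. It is also weakly sequentially continuous on $L^2(\Omega)$. Hence the sets of best responses are non-empty and weakly compact. They are compact, since along a weakly convergent sequence of best responses the norms converge.

Let $u,u'$ be best responses to sums $w\le w'$ of the other players' controls. Ultramodularity with the increment $(u-u')^+$ gives
$$H_\nu\big(w+(u\wedge u')\big)+H_\nu\big(w'+(u\vee u')\big)\ge H_\nu(w+u)+H_\nu(w'+u').$$
So $u\wedge u'$ is a best response to $w$, and $u\vee u'$ is one to $w'$. It follows that least and greatest best responses exist and are isotone.

Starting from $(b_\nu)$, iterate the greatest best responses. The iterates decrease and stay above every equilibrium. They converge in $L^2$, and the limit is an equilibrium because the objectives are continuous. The least equilibrium is obtained in the same way from $(a_\nu)$. □

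Theorem 6 also gives equilibria for games of tracking type. Assume (A) and $\omega=\Omega$. Each player now controls a separate state $y_\nu=S_0(f_\nu+u_\nu)$ and follows the others by solving

$$\text{minimize}\quad\frac\sigma2\|y_\nu-y_{d,\nu}\|_V^2+\frac\beta2\|y_\nu-z_\nu\|^2+\frac\alpha2\|u_\nu\|^2\quad\text{over }u_\nu\in U,\qquad z_\nu:=\sum_{\mu\ne\nu}\lambda_{\nu\mu}y_\mu. \tag{12}$$

The weights satisfy $\lambda_{\nu\mu}\ge0$ and $\sum_{\mu\ne\nu}\lambda_{\nu\mu}\le1$. They need not be symmetric.

**Theorem 15.** *In this setting, let $f_\nu\in L^\infty(\Omega)$ and $y_{d,\nu}\in V\cap L^\infty(\Omega)$ satisfy $\sigma Ay_{d,\nu}\ge\alpha cf_\nu$ for all $\nu$, with $c$ from (5). Then the game (12) has a Nash equilibrium.*

*Proof.* For bounded $z_\nu\ge0$, problem (12) is, up to a constant, of the form (P) with the target $y_{d,\nu}+\beta(\sigma A+\beta)^{-1}(z_\nu-y_{d,\nu})$. The corresponding functional in (5) is
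$$g=\sigma Ay_{d,\nu}-\alpha cf_\nu+\beta z_\nu\ge0.$$
Start from $z_\nu=0$. In each round, let every player choose the least minimizer $v_\nu$ of (6), given the states of the preceding round. Each resulting state is bounded, and by Corollary 9(ii) the sequences of the $v_\nu$ and of the $y_\nu$ are non-decreasing.

To bound them uniformly, note that for $t\in[0,1]$ the control $u_\nu-t(u_\nu+f_\nu)$ produces the state $(1-t)y_\nu$. The derivative of the objective at $t=0$ is non-negative. By Young's inequality this gives
$$\sigma\|y_\nu\|_V^2+\beta\|y_\nu\|^2+\alpha\|u_\nu\|^2\le\sigma\|y_{d,\nu}\|_V^2+\alpha\|f_\nu\|^2+\beta\|z_\nu\|^2.$$
Monotonicity of the iteration implies $\|z_\nu\|\le\max_\mu\|y_\mu\|$. Choosing $\nu$ where this maximum is attained bounds all states in $L^2(\Omega)$, and the estimate then bounds all controls.

The monotone sequences of the $v_\nu$ thus converge in $U$, and so do the controls. By continuity of the objectives, the limit is a Nash equilibrium. □

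## 6 Conclusion

Under the conditions $\sigma>0$, $\sigma^2\ge4\alpha\beta$ and $g\ge0$, the non-convex tracking problem for the obstacle problem is equivalent to a convex problem in one additional variable and can be solved globally with polynomial effort. For Stieltjes matrices and data with $f\le0\le Ay_d$, the inequality $\sigma^2\ge4\alpha\beta$ is exactly the condition for tractability, provided that P ≠ NP. The same order structure yields Nash equilibria for two classes of games whose best response sets need not be convex.

The hardness result concerns the matrix problem only. We have not treated tracking problems with control constraints, nor pure $L^2$-tracking for the differential operator with small $\alpha$ or in dimension $d\ge3$.

## A Appendix

*Proof of Lemma 12.* Write $\mathcal L:=-\Delta+m$. For $k\in\mathbb Z$ put $h_k:=2^{-k}h$ and
$$D_k:=\{1\le h_k<2\},\qquad D_k':=\{\tfrac12<h_k<4\},\qquad w_k:=T1_{D_k},\qquad\mu_k:=\|w_k\|_{L^\infty}.$$
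The function $(w_k-\mu_kh_k)^+\in V$ vanishes on $D_k$. Testing $\mathcal L(w_k-\mu_kh_k)\le1_{D_k}$ with it shows that $w_k\le\mu_k\min(h_k,1)$.

Outside $D_k'$ one has $\min(h_k,1)\le(3+h_k)/7$. Hence
$$z:=\big(w_k-\mu_k(3+h_k)/7\big)^+\in V$$
vanishes there. Testing $\mathcal L(w_k-\mu_k(3+h_k)/7)\le1$ with $\min((z-s)^+,\delta)$ gives
$$\int_{\{s<z<s+\delta\}}|\nabla z|^2dx\le\delta\,|\{z>s\}|\quad\text{for }s,\delta>0.$$
As in [Tal76], the coarea formula and the isoperimetric inequality imply $-\frac d{ds}|\{z>s\}|\ge4\pi$ for almost all $s\in(0,\|z\|_{L^\infty})$. Thus $z\le|D_k'|/(4\pi)$, and
$$w_k\le\mu_k':=\frac57\mu_k+\frac{|D_k'|}{4\pi}\quad\text{on }D_k.$$
Testing the equation for $w_k$ with $(w_k-\mu_k')^+$ extends this bound to $\Omega$. Therefore $\mu_k\le7|D_k'|/(8\pi)$.

Every point lies in at most three of the sets $D_k'$, and so
$$Th\le\sum_k2^{k+1}w_k\le2h\sum_k\mu_k\le\frac{21}{4\pi}|\Omega|\,h\le2|\Omega|\,h.\qquad\square$$
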